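# A Short Convergence Proof for Normalized Zeroth-Order SPIDER under Generalized Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

ZONSPIDER is a normalized, variance-reduced method that finds $\epsilon$-stationary points of $(L_0,L_1)$-smooth functions from function values. With $L=\max\{L_0,L_1\}$, its query complexity has leading order $d\sqrt n\,L\epsilon^{-2}$ for finite sums and $d\sigma^2L\epsilon^{-3}$ for expectations with noise level $\sigma$. We give one short proof of both bounds, for both the coordinate and the random estimator. The main step writes the tracking error as two sums, one bounded by orthogonality and the other by the triangle inequality. No smoothed objective or recursive conditioning is needed. The original finite sum proof assumes $\epsilon\le n^{-1/4}$, and we show that its iteration bound is false if this assumption is dropped.

## 1 Introduction

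We study the nonconvex problems

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x)\qquad\text{(finite sum case)},\tag{1}$$

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E[f(x;\xi)]\qquad\text{(expectation case)},\tag{2}$$

when only values of the sample functions are available. Under the generalized smoothness of Zhang et al. (2020), the gradient has local Lipschitz constant

$$\ell(x):=L_0+L_1\|\nabla f(x)\|.$$

The paper *Variance-reduced normalized zeroth order method for generalized-smooth non-convex optimization*, cited below as [Z], introduced ZONSPIDER for this setting. Its main result consists of four separately proved theorems, one for each pairing of a problem with an estimator.

The difficulty is a mismatch of moments. A normalized step gains an amount proportional to $\|\nabla f\|$. The usual variance recursion bounds the tracking error in terms of $\mathbb E\|\nabla f\|^2$, which $\mathbb E\|\nabla f\|$ does not control. This raises the question:

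> Can one bound the first moment of the error directly, by an argument that serves all four cases?

We do so by normalizing each error increment before taking expectations. The resulting identity (8) separates the part of the error that depends on the gradient from the part that does not.

### 1.1 Related works

The recursive estimator comes from Nguyen et al. (2017) and Fang et al. (2018). Ji et al. (2019) analyzed its coordinate version. Short proofs for first-order methods with $L_1=0$, where the mismatch does not arise, appear in Li (2021) and Lodhi (2026). For $L_1>0$, Reisizadeh et al. (2023) avoid the mismatch by shortening the step, and Chen et al. (2023) analyze first-order normalized SPIDER.

The closest estimates to our (9) are those of Jin et al. (2021) and Liu et al. (2023, Lemmas 4.5–4.6), obtained by conditioning recursively. That type of estimate is theirs, and our contribution is its direct derivation. Splitting a martingale into square-summable and absolutely summable parts is a classical idea (Gundy, 1968).

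We also use two familiar devices. One is the descent inequality for normalized steps (Cutkosky and Mehta, 2020; Jin et al., 2021). The other treats finite differences as a linear sketch of the gradient plus a remainder (see Kozak et al., 2021; Ye et al., 2025). Summing over an epoch to absorb the gradient terms follows [Z].

Our contributions are as follows.

1. We prove the four complexity bounds together from three elementary lemmas (Table 1). The whole proof is Section 3.3 and Appendices A and B.
2. The proof avoids a gap in [Z, Lemma E.2], where random gradient norms are treated as constants when a square root is taken.
3. Appendices C and D address two discrepancies between the statements and proofs in [Z]. The main proof uses neither appendix.

Table 1: Ingredients of the two analyses.

| | [Z] | This paper |
|---|---|---|
| Estimator lemmas | 9 | 1 |
| Tracking error lemmas | 4 | 1 |
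| Convergence arguments | 4 | 1 |
| Smoothed objective | used | not used |

## 2 Preliminaries

Norms are Euclidean or operator norms, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. In case (1), $\xi$ is uniform on $\{1,\dots,n\}$ and $f(\cdot\,;i)=f_i$. We take $L_0>0$, $L_1\ge0$, $0<\epsilon\le1$ and $1/0=\infty$. All the following assumptions are made in [Z].

**Assumption 1** (Generalized smoothness). *The functions $f$ and $f(\cdot\,;\xi)$ are differentiable, $\mathbb E\nabla f(x;\xi)=\nabla f(x)$, and for $\|x-y\|\le 1/(2L_1)$,*
$$\|\nabla f(x;\xi)-\nabla f(y;\xi)\|\le\ell(x)\|x-y\|.$$

**Assumption 2** (Expectation case only). $\mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma_0^2+\sigma_1^2\|\nabla f(x)\|^2$.

**Assumption 3.** $\Delta:=f(x_0)-\inf f<\infty$.

By averaging, the inequality of Assumption 1 also holds for $f$. Let $h$ be $f$ or $f(\cdot\,;\xi)$, and let $\|x-y\|\le1/(2L_1)$. Integration along the segment and the triangle inequality give, respectively,

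$$|h(y)-h(x)-\langle\nabla h(x),y-x\rangle|\le\tfrac12\ell(x)\|y-x\|^2,\qquad |\ell(y)-\ell(x)|\le L_1\|y-x\|\,\ell(x).\tag{3}$$

**Remark 1.** We put $\sigma=\max\{1,\sigma_0,\sigma_1\}$. The noise factor in [Z] must also be read as $\sigma^2$, since its small batches cost order $d\Delta L\epsilon^{-3}$ queries even without noise.

## 3 The Method and Its Analysis

### 3.1 Zeroth-order gradient estimator

For unit vectors $u_1,\dots,u_S$ independent of $\xi$, with $S=\mathcal O(d)$, define

$$G(x)=\frac dS\sum_{j=1}^S\frac{f(x+\mu u_j;\xi)-f(x;\xi)}{\mu}\,u_j,\qquad P=\frac dS\sum_{j=1}^S u_ju_j^\top .$$

Both estimators have this form.

- **Coord.** The $u_j$ are the $d$ standard basis vectors. Put $\rho=\sqrt d\,\mu$.
- **Rand, expectation case.** Each sample has its own $S\ge8d$ independent uniform directions. Put $\rho=d\mu$.
- **Rand, finite sum case.** One set of uniform directions serves all components throughout the run. We draw it at the start, redraw until $\|P-I\|\le\frac1{16}$, and then regard it as fixed. Here $S$ is a multiple of $d$, and $\rho=d\mu$.

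**Remark 2.** [Z] does not say when directions are redrawn. Its Lemma E.4 treats them as shared and fixed. The iterates then depend on them, so a bound valid for all gradients is needed, and we add the test on $P$ to supply it.

The test costs no function queries. It succeeds with positive probability, because it accepts every set close to $S/d$ copies of an orthonormal basis. Moreover, for an absolute constant $C$ and $S\ge Cd$, the first draw passes with probability at least $1-e^{-d}$ (Vershynin, 2012, Theorem 5.39). So if the test is omitted, our results for this case hold conditionally on an event of that probability. The citation is used only for this last observation.

Write $\bar G(x)=\mathbb E\,G(x)$.

**Lemma 1** (Estimator). *If $\|x-y\|\le\gamma$ and $L_1\max\{\gamma,\mu\}\le\frac1{16}$, then*

- (a) $\|\bar G(x)-\nabla f(x)\|\le\frac1{16}\|\nabla f(x)\|+\frac\rho2\ell(x)$;
- (b) $\|G(x)-G(y)\|_{L^2}\le\frac{17}{16}(\gamma+\rho)\ell(x)$;
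- (c) *in the expectation case,* $\|G(x)\|_{L^2}\le\frac{17}{16}\big(\sigma_0+(1+\sigma_1)\|\nabla f(x)\|\big)+\frac\rho2\ell(x)$.

See Appendix A for the proof.

### 3.2 Algorithm design

We recall the method of [Z], writing $\gamma$ for its step length $c_2\epsilon$.

---

**Algorithm 1** ZONSPIDER

In the finite sum case, set $q=\lfloor\sqrt n\rfloor$ and $B=n$. In the expectation case, set $q=\lfloor1/\epsilon\rfloor$ and $B=\lceil(120\sigma/\epsilon)^2\rceil$.

For $k=0,1,\dots$, using fresh independent copies $G_i$ of $G$:

1. If $q\mid k$, set $v_k=\frac1B\sum_{i=1}^BG_i(x_k)$. For finite sums, this batch uses each component once.
2. Otherwise, set $v_k=v_{k-1}+\frac1q\sum_{i=1}^q\big(G_i(x_k)-G_i(x_{k-1})\big)$.
3. Set $x_{k+1}=x_k-\gamma v_k/\|v_k\|$, with $0/0=0$.

After $K$ steps, return $x_\zeta$ with $\zeta$ uniform on $\{1,\dots,K\}$.

---

An *epoch* is a block of $q$ steps starting at a multiple of $q$. We impose one condition on the step and the radius:

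$$\gamma+\rho\le\frac1{16}\min\Big\{\frac\epsilon{L_0},\frac1{L_1\sqrt q}\Big\}.\tag{4}$$

With $g_k=\|\nabla f(x_k)\|$ and $\ell_k=\ell(x_k)$, it gives

$$(\gamma+\rho)\ell_k\le\tfrac1{16}\big(\epsilon+g_k/\sqrt q\big).\tag{5}$$

The parameters in all four proofs of [Z] satisfy (4), because they obey

$$\gamma L_0\le\frac\epsilon{36},\qquad\rho L_0\le\frac\epsilon{32},\qquad\gamma L_1\sqrt q\le\frac1{24},\qquad\rho L_1\sqrt q\le\frac1{48}.\tag{6}$$

### 3.3 Convergence analysis

Let $M_k=v_k-\bar G(x_k)$ be the tracking error. Let $\mathbb E_k$ denote expectation given everything drawn before step $k$, which determines $x_k$ and $g_k$. All expectations below are finite, since $\|x_k-x_0\|\le k\gamma$ and $\nabla f$ is continuous.

The next two lemmas each concern a single step. Appendix B proves them.

**Lemma 2** (Descent). *If $L_1\max\{\gamma,\mu\}\le\frac1{16}$, then*
$$\frac{f(x_{k+1})-f(x_k)}\gamma\le-\frac78g_k+(\gamma+\rho)\ell_k+2\|M_k\|.$$

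**Lemma 3** (Sampling error). *Assume (4). If $q\mid k$, then $\mathbb E_k\|M_k\|\le\frac1{40}(\epsilon+g_k/q)$. Otherwise,*
$$M_k-M_{k-1}=\frac1{15}\Big(\frac\epsilon{\sqrt q}+\frac{g_k}q\Big)Z_k,\qquad\text{where }\ \mathbb E_kZ_k=0,\quad\mathbb E_k\|Z_k\|^2\le1.\tag{7}$$

Fix an epoch, condition on its past, and number its steps from $0$. For $k<q$, summing (7) gives

$$15\,(M_k-M_0)=\frac\epsilon{\sqrt q}\sum_{j=1}^kZ_j+\frac1q\sum_{j=1}^kg_jZ_j.\tag{8}$$

The $Z_j$ are martingale differences, hence orthogonal, so $\mathbb E\|\sum_jZ_j\|\le\sqrt q$. For the second sum, use the triangle inequality and $\mathbb E[g_j\|Z_j\|]=\mathbb E[g_j\,\mathbb E_j\|Z_j\|]\le\mathbb Eg_j$. Adding the bound on $M_0$, and noting that $\frac1{15}+\frac1{40}\le\frac3{32}$, we get

$$\mathbb E\|M_k\|\le\frac3{32}\Big(\epsilon+\frac1q\sum_{j=0}^k\mathbb Eg_j\Big).\tag{9}$$

Now sum Lemma 2 over $k<p$, where $p\le q$. By (5), the middle terms contribute at most $\frac1{16}\sum_{k<p}(\epsilon+\mathbb Eg_k)$. By (9), the error terms contribute at most $\frac3{16}\sum_{k<p}(\epsilon+\mathbb Eg_k)$. Therefore

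$$\mathbb E[f(x_p)-f(x_0)]\le-\frac\gamma8\sum_{k<p}\big(5\,\mathbb Eg_k-2\epsilon\big).\tag{10}$$

In particular, if the expected gradient norms in an epoch average at least $\epsilon$, then $f$ falls by at least $\frac38qc_2\epsilon^2$ in expectation. This is at least the decrease claimed in each of the four cases in [Z]. Telescoping (10) gives the main result.

**Theorem 1.** *Suppose Assumptions 1–3 and (4) hold. For either problem and either estimator, Algorithm 1 with $K=\lceil3\Delta/(\gamma\epsilon)\rceil+1$ satisfies*
$$\mathbb E\|\nabla f(x_\zeta)\|\le\epsilon$$
*and makes $\mathcal O\big(dB+dB\Delta/(q\gamma\epsilon)\big)$ function queries. The first index $\tau$ with $g_\tau\le\epsilon$ satisfies $\mathbb E\tau\le K+q$, so the same bound holds for the expected number of queries before $x_\tau$ is reached.*

Appendix B carries out the telescoping. Taking $\gamma$ to be half the right side of (4), and any $\rho\le\gamma$, gives the following bounds for both estimators.

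**Theorem 2** (Finite sum case). *The number of queries is*
$$\mathcal O\big(dn+d\Delta L_0\sqrt n\,\epsilon^{-2}+d\Delta L_1n^{3/4}\epsilon^{-1}\big).$$
*For $\epsilon\le n^{-1/4}$, this is $\mathcal O(dn+d\Delta L\sqrt n\,\epsilon^{-2})$, and $K=\mathcal O(1+\Delta L\epsilon^{-2})$.*

**Theorem 3** (Expectation case). *The number of queries is*
$$\mathcal O\big(d\sigma^2(\epsilon^{-2}+\Delta L_0\epsilon^{-3}+\Delta L_1\epsilon^{-5/2})\big).$$
*This is $\mathcal O(d\sigma^2\epsilon^{-2}+d\sigma^2\Delta L\epsilon^{-3})$, and $K=\mathcal O(1+\Delta L\epsilon^{-2})$.*

The bounds in terms of $L$ are those of [Z, Theorems 1–4], with the additive term accounting for the first large batch. By (6), Theorem 1 also applies with that paper's own steps and radii.

**Remark 3.** The statements in [Z] differ from their proofs in two respects.

- For the rand estimator, the statements allow a larger radius than the proofs use. Appendix C proves the bounds for that radius too.
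- For finite sums, the statements omit the restriction $\epsilon\le n^{-1/4}$, which the proofs assume (step (b) in Theorems E.1 and E.3). Appendix D shows that the iteration bound is false with no restriction.

## 4 Conclusion

The four guarantees for ZONSPIDER follow from one estimator lemma, a descent inequality and the identity (8). That identity requires only martingale increments whose conditional standard deviations are bounded by an affine function of the gradient norm. It can therefore be used for other normalized methods with this property.

## A Estimator Analysis

*Proof of Lemma 1.* By (3), each difference quotient is within $\mu\ell(x)/2$ of $\langle\nabla f(x;\xi),u_j\rangle$. Pythagoras' theorem for coord, and the triangle inequality for rand, give

$$G(x)=P\nabla f(x;\xi)+R(x),\qquad\|R(x)\|\le\tfrac\rho2\ell(x).\tag{11}$$

In every case $P$ is independent of $\xi$, and for each fixed vector $z$,

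$$\|\mathbb EP-I\|\le\tfrac1{16},\qquad\|Pz\|_{L^2}\le\tfrac{17}{16}\|z\|.\tag{12}$$

Indeed, coord has $P=I$, and fixed random directions have passed the test. Fresh directions satisfy $\mathbb E\,uu^\top=I/d$, so $\mathbb EP=I$ and $\mathbb E\|Pz\|^2=(1+\frac{d-1}S)\|z\|^2\le\frac98\|z\|^2$.

All three claims follow from (11) and (12). For (a), take expectations. For (b), subtract (11) at $x$ and $y$, and use Assumption 1 and $\ell(y)\le\frac{17}{16}\ell(x)$. For (c), use $\|\nabla f(x;\xi)\|_{L^2}\le\sigma_0+(1+\sigma_1)\|\nabla f(x)\|$. ∎

## B Convergence Analysis

*Proof of Lemma 2.* Put $e=v_k-\nabla f(x_k)$. Then, even when $v_k=0$,
$$\langle\nabla f(x_k),v_k/\|v_k\|\rangle\ge\|v_k\|-\|e\|\ge g_k-2\|e\|.$$
By (3), $(f(x_{k+1})-f(x_k))/\gamma\le-g_k+2\|e\|+\gamma\ell_k/2$. By Lemma 1(a), $2\|e\|\le2\|M_k\|+g_k/8+\rho\ell_k$. ∎

*Proof of Lemma 3.* The centered average of $m$ independent copies of $X$ has $L^2$ norm at most $\|X\|_{L^2}/\sqrt m$. We apply this conditionally on the past.

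If $q\nmid k$, then $M_k-M_{k-1}$ is such an average, with $m=q$ and $X=G(x_k)-G(x_{k-1})$. By Lemma 1(b) and (5), its $L^2$ norm is at most $\frac{17}{256}(\epsilon/\sqrt q+g_k/q)$. Since $\frac{17}{256}\le\frac1{15}$, the vector $Z_k$ defined by (7) has the stated properties.

If $q\mid k$, then $M_k=0$ in the finite sum case. In the expectation case, take $m=B$ and $X=G(x_k)$. Lemma 1(c) and (5) give $\|X\|_{L^2}\le3\sigma(1+g_k)$. Hence $\mathbb E_k\|M_k\|\le\epsilon(1+g_k)/40$, and $\epsilon\le1/q$ finishes the proof. ∎

*Proof of Theorem 1.* Add (10) over the epochs covering steps $0,\dots,K$, the last of which may be incomplete. This gives
$$5\sum_{k=0}^K\mathbb Eg_k\le\frac{8\Delta}\gamma+2\epsilon(K+1)\le5K\epsilon,$$
so $\mathbb E\|\nabla f(x_\zeta)\|\le\epsilon$. The number of queries is at most $(S+1)(B\lceil K/q\rceil+2qK)$, which is $\mathcal O(dB+dBK/q)$ because $q^2\le B$.

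For $\tau$, fix an integer $m$ and add (10) over the epochs that start before $\min\{\tau,m\}$. Whether an epoch is included is known at its start. At most $q$ included steps have index $\min\{\tau,m\}$ or larger, and the others have $g_k>\epsilon$. Thus $8\Delta/\gamma\ge3\epsilon\,\mathbb E\min\{\tau,m\}-2\epsilon q$. Let $m\to\infty$. ∎

## C The Larger Radius for the Rand Estimator

Theorems 3 and 4 of [Z] are stated with $\rho L_0\le\epsilon/40$ and $\rho L_1\le1/20$. We prove their bounds in this range, keeping the conditions on $\gamma$ in (6).

Work in the first $p\le q$ steps of an epoch, and put
$$w_j=\frac\epsilon{18}+\frac{g_j}{10}\ \ge(\gamma+\rho)\ell_j,\qquad\bar w=\frac1p\sum_{j<p}w_j,\qquad m_k=\max_{j\le k}\gamma\ell_j.$$

*Increments.* Let $h=f(\cdot\,;\xi)$ and $\|x-y\|\le\gamma$. Then $R(x)-R(y)=\frac dS\sum_jr(u_j)u_j$, where
$$r(u)=\int_0^1\big\langle\nabla h(x+t\mu u)-\nabla h(x)-\nabla h(y+t\mu u)+\nabla h(y),\,u\big\rangle\,dt.$$
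Pairing the gradients in two ways gives $|r|\le\frac{49}{48}\mu\ell(x)$ and $|r|\le\frac{41}{20}\gamma\ell(x)$. So $r^2\le2.1\,\gamma\mu\,\ell(x)^2$.

Also, $\|R(x)-R(y)\|_{L^2}^2\le\frac98d\sup r^2$. For fixed directions, this follows from Cauchy–Schwarz and $\|P\|\le\frac{17}{16}$. For fresh directions, given $\xi$, the squared mean is at most $d\sup r^2$ by Cauchy–Schwarz, and the variance is at most $d^2\sup r^2/S$.

Using (11), (12) and Cauchy–Schwarz once more,
$$\mathbb E_j\|M_j-M_{j-1}\|^2\le\frac{\ell_j^2}q\Big(\tfrac{17}{16}\gamma+\sqrt{2.37\,\gamma\rho}\Big)^2\le\frac{3.5\,\gamma(\gamma+\rho)\ell_j^2}q\le\frac{3.5\,m_jw_j}q.$$

*The maximum.* Let $\theta=\gamma L_1\le1/(24\sqrt q)$. By (3), $\gamma\ell_j\ge m_{p-1}/2$ at all indices within distance $1/(2\theta)$ of a maximizer. There are $N\ge\min\{p,1/(2\theta)\}$ such indices. Averaging over them gives
$$m_{p-1}\le2\gamma L_0+\frac{2\theta}N\sum_{j<p}g_j\le\bar w.$$

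*The error.* The weight $m_j$ is nondecreasing and known before step $j$. Expanding the square shows that $\mathbb E[\|M_j-M_0\|^2/m_j]$ grows by at most $3.5\,\mathbb Ew_j/q$ at step $j$. By Cauchy–Schwarz, for $k<p$,
$$\mathbb E\|M_k-M_0\|\le\sqrt{3.5\,\mathbb E\bar w\cdot\mathbb Em_k}\le1.9\,\mathbb E\bar w.$$

The bound on $M_0$ in Lemma 3 is unchanged, since $\|G(x_0)\|_{L^2}\le3\sigma(1+g_0)$ still holds in the expectation case. Summing Lemma 2 now gives
$$\mathbb E[f(x_p)-f(x_0)]\le\gamma\sum_{k<p}\mathbb E\Big[-\frac78g_k+4.8\,w_k+\frac{\epsilon+g_k}{20}\Big]\le-\frac\gamma{50}\sum_{k<p}(17\,\mathbb Eg_k-16\epsilon).$$
The proof of Theorem 1 applies with $K=\lceil50\Delta/(\gamma\epsilon)\rceil+16$. It yields $\mathbb E\|\nabla f(x_\zeta)\|\le\epsilon$, $\mathbb E\tau\le K+16q$, and the same order of queries. ∎

## D A Restriction on $\epsilon$ Is Necessary for Finite Sums

**Proposition.** *Let $d=2$, $\epsilon=\frac1{100}$, $L_0=L_1=3$ and $\gamma=\epsilon/216$. Use the coord estimator with any radius allowed by [Z, Theorem 1]. For every large even square $n$, there is an instance with $\Delta=\mathcal O(n^{1/4})$ on which, with probability at least $0.15$, all $k\le\sqrt n$ satisfy $g_k\ge0.19$ and $f(x_k)-\inf f>\epsilon$.*

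Both the expected hitting time and the number of steps needed for $\mathbb E\|\nabla f(x_\zeta)\|\le\epsilon$ are therefore $\Omega(\sqrt n)$. The unrestricted iteration bound would be $\mathcal O(n^{1/4})$.

*Proof.* For large $n$, every allowed radius satisfies $\mu\le\gamma/4$. Let
$$f(s,t)=\cosh s+\sqrt{1+t^2},\qquad x_0=(s_0,0),\qquad\sinh s_0=C\sqrt q.$$
Then $\Delta\le Cn^{1/4}$. Fix a smooth $\chi$, supported in the open ball of radius $\gamma/2$ about $0$, with $\chi(s,t)=t$ on the ball of radius $\gamma/4$. Put $\psi(x)=2\sqrt q\,\chi(x-x_0)$. Let half the components be $f+\psi$ and half be $f-\psi$.

Choose $C$, independent of $n$, so that $\sup\|\nabla^2\psi\|\le\|\nabla f(x)\|$ whenever $\|x-x_0\|\le1$. We also have $\|\nabla^2f(y)\|\le2+2\|\nabla f(x)\|$ whenever $\|y-x\|\le\frac13$. Hence the smoothness assumptions hold with $L_0=L_1=3$.

For large $n$, the first step lowers $s$ by at least $3\gamma/4$. By induction, through the rest of the epoch $s$ decreases whenever it is positive, no new iterate or its query points meet the support of $\psi$, and
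$$v_k=\bar G(x_k)+(0,Y)\qquad(1\le k<q).$$
Here $Y$ is $2/\sqrt q$ times the sum of the $q$ independent signs drawn at step $1$. By the central limit theorem, $\Pr(Y\le-2)\ge0.15$ for large $n$.

On this event the second coordinate of $v_k$ is at most $-1$, so $t$ increases from $t_1\ge-\gamma$. While $1\le s\le2$, the first coordinate lies in $(0,4]$, so $t$ gains at least a quarter of what $s$ loses. By the time $s<1$, we have $t\ge(1-\gamma)/4-\gamma\ge\frac15$. Each of $x_0,\dots,x_q$ thus has $s\ge1$ or $t\ge\frac15$, which gives both inequalities. ∎
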